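# Graph-Structured Crawling: A Cube-Root Threshold

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This study concerns crawling in the latent Bernoulli process model of Bateni, Chen, Esfandiari and Tavakkol, where hidden events update groups of related objects and a crawler checks one object per step. We ask how close an efficient crawler can come to the optimal one. Our setting has $n$ objects, known edge weights, known time-dependent rates listed over a finite horizon, no initial observations, and a unit reward for each query that finds a change. We show that, for every fixed $\varepsilon\in(0,1/3)$, it is PSPACE-hard to distinguish an optimal hitting rate of at least $1-\varepsilon$ from one of at most $n^{-1/3+\varepsilon}$. We then give a randomized polynomial-time crawler with approximation ratio $O(n^{1/3}\log^2 n)$. Unless PSPACE = BPP, the best achievable exponent in this setting is therefore exactly $1/3$. For crawlers that know only the marginal update probabilities, the best ratio is $\Theta(\sqrt n)$.

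## 1 INTRODUCTION

A crawler tracks objects that change over time, such as web pages or the opening hours of parks. Changes often have a common cause. If one park has switched to winter hours, its neighbors are worth checking too. Bateni et al. [2] captured this with the latent Bernoulli process model. They proved that selecting the best final query after a given history is #P-hard. They also gave an exponential-time dynamic program for finite horizons, and suggested that sampling could turn it into an approximation algorithm.

These results leave open how well an efficient crawler can do. The hardness proof concerns an exact decision after a history that may be exponentially unlikely, so it does not bound the expected reward of a whole crawl.

In this paper, we determine the best approximation exponent for the objective of that dynamic program: the expected number of hits over a finite horizon, starting with no observations, when the weights and time-dependent rates are known. We prove the following.

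- It is PSPACE-hard to approximate the optimum within $n^{1/3-\varepsilon}$ (Theorem 4.1). An oracle for exact posterior probabilities does not remove this barrier unless $\mathrm{PSPACE}=\mathrm{BPP}^{\#\mathrm P}$.
- A randomized polynomial-time crawler achieves ratio $O(n^{1/3}\log^2 n)$ for all weights, rates and horizons (Theorem 5.1). It computes no posterior probabilities.
- Crawlers that know only the marginal update probabilities have optimal ratio $\Theta(\sqrt n)$ (Proposition 5.4). The graph therefore gives an efficient crawler a polynomial advantage in the worst-case ratio.

To see where the exponent comes from, take horizon $T$ and $T^2$ blocks of $T$ objects, of which about one block changes. Blind search earns $O(1)$ in expectation, while a crawler that learns the address of the block earns about $T=n^{1/3}$. We make the address learnable only by winning a PSPACE-hard game. Our algorithm shows that no arrangement of overlaps, noise or timing makes the problem substantially harder.

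Section 2 discusses earlier work and Section 3 fixes the model. Section 4 proves the lower bound, Section 5 presents the crawler, and Section 6 concludes.

## 2 RELATED WORK

Cho and Garcia-Molina [4] and Azar et al. [1] designed refresh policies for independently changing pages. Bateni et al. [2] introduced the correlated model studied here, but proved no approximation ratio for it.

Garnett et al. [7] studied Bayesian active search, a static analogue of crawling. Jiang et al. [11] ruled out constant ratios for efficient policies that access the prior through conditional probabilities. Their construction hides a clump of positives and encodes its address in other points, an idea that we borrow. Jiang et al. [10] proved an $\Omega(n^{0.16})$ oracle lower bound for the cost-minimization version. Ghuge et al. [8] considered static labels that are ORs of at most $\rho$ independent latent bits. They gave an $O(\rho^2\log k)$-approximation to the cost of finding $k$ positives, and an $\Omega(\sqrt n/\log n)$ adaptivity gap. Our problem has a hard budget, unbounded degrees, noisy edges and repeated updates.

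Golovin and Krause [9] proved strong inapproximability for general adaptive stochastic maximization, and Lusena et al. [12] did so for partially observable Markov decision processes. Condon et al. [5] used proof systems to show that several stochastic problems are PSPACE-hard to approximate. Such reductions can design their own utilities or transitions. In crawling, all latent events are independent, the crawler cannot influence them, and every positive observation is itself a reward.

Our reduction uses three known tools: the interactive proof for PSPACE of Shamir [13] in the form given by Shen [14], the formula-based secret sharing of Benaloh and Leichter [3], and the binomial noise argument of Dwork et al. [6].

## 3 GRAPH-STRUCTURED CRAWLING

In this section, we recall the model of [2].

*Updates.* An instance has a set $V$ of $n\ge2$ objects, a horizon $T$, weights $w_{uv}\in[0,1]$, and rates $\lambda_u(s)\in[0,1]$ for $s\in[T]$. All weights and rates are explicitly listed rationals. The variables
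$$\xi_{u,s}\sim\mathrm{Ber}(\lambda_u(s)),\qquad B_{uv}(s)\sim\mathrm{Ber}(w_{uv})$$
are independent. We call $(u,s)$ a *firing* if $\xi_{u,s}=1$, and $(u,v,s)$ an *arrival* at $v$ if $\xi_{u,s}B_{uv}(s)=1$.

*Observation and reward.* At step $t$ the crawler queries one object $v$. Let $A(v,t)$ be the time of its previous query to $v$, or $0$ if there is none. The query *detects* all arrivals at $v$ during $(A(v,t),t]$, and is a *hit* if there is at least one. The crawler observes only whether the query is a hit.

*Objective.* Let $\mathrm{OPT}$ be the largest expected number of hits of an adaptive crawler that knows the instance. The optimal *hitting rate* is $\mathrm{OPT}/T$, the maximum of $\mathbb E[\mathsf{AR}_T]$ in the notation of [2]. A crawler has *ratio* $\alpha$ if it earns at least $\mathrm{OPT}/\alpha$ in expectation on every instance.

## 4 AN IMPOSSIBILITY RESULT

One can compute $\mathrm{OPT}$ in polynomial space by evaluating the dynamic program of [2] depth first on joint probabilities. In this section, we show that even a coarse estimate is PSPACE-hard.

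**Theorem 4.1.** *For every fixed $\varepsilon\in(0,1/3)$, it is PSPACE-hard to distinguish*
$$\mathrm{OPT}\ge(1-\varepsilon)T\qquad\text{from}\qquad \mathrm{OPT}\le n^{-1/3+\varepsilon}\,T.$$
*This holds even if each latent process has a nonzero rate at no more than one step, and all weights lie in $\{0,\eta,1\}$ for a single instance-dependent $\eta$.*

*Proof.* We reduce from deciding whether a quantified Boolean formula $z$ is true.

**Step 1: A monotone game.** A *game* consists of an ordered list of Boolean variables and a CNF formula $\varphi$ with at most three literals per clause. Each variable is either a *choice*, set by a player who sees the earlier variables, or a fair *coin*. Coins occur only unnegated. The player wins if $\varphi$ is satisfied. We construct a game whose optimal winning probability is at least $1-2^{-|z|}$ if $z$ is true, and at most $2^{-|z|}$ otherwise.

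We use the protocol of [14], which works over any finite field. It has $r$ rounds. In each, the prover sends a univariate polynomial of degree at most $\Delta$ and the verifier replies with a field element. Here $r,\Delta\le\mathrm{poly}(|z|)$ do not depend on the field, and the verdict is a polynomial-time function of the transcript. The protocol has two properties.

- If $z$ is true, some prover is accepted whatever the replies.
- If $z$ is false, each partial transcript ending in a prover message determines at most $\Delta$ *lucky* replies, and every accepted transcript contains a lucky reply. These are the points where an incorrect polynomial agrees with the correct one.

Take the field $\mathbb F_2[X]/(X^\kappa+X^{\kappa/2}+1)$, where $\kappa$ is twice a power of three. In each round the player writes the prover's message, then $\kappa$ coins $f_1,\dots,f_\kappa$ are flipped, and then the player writes the reply $y\in\{0,1\}^\kappa$. We include the clauses $\neg y_j\vee f_j$. We also require that the transcript be accepted and that every reply have at least $\kappa/3$ ones. These two requirements involve only choices, and we express them in 3-CNF using extra choice variables at the end.

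If $z$ is true, the player wins unless some round has fewer than $\kappa/3$ true coins. This has probability at most $re^{-\kappa/18}$. If $z$ is false, a given lucky reply with at least $\kappa/3$ ones is available with probability at most $2^{-\kappa/3}$. The player then wins with probability at most $r\Delta2^{-\kappa/3}$. A polynomially large $\kappa$ gives both bounds.

**Step 2: The instance.** Choose $N$ with $|z|\le N\le\mathrm{poly}(|z|)$ that bounds the numbers of variables, clauses and literal occurrences. Fix an integer $k\ge4$, and assume that $N$ is large in terms of $k$. Let
$$Q=N^9,\qquad \eta=Q^{-k-2},\qquad T=2^{\lceil k^2\log_2Q\rceil},\qquad m=T^2,\qquad b=\log_2m.$$
A *source* is an object with no incoming edges and a nonzero rate at exactly one step. All unspecified rates and weights are zero.

*Blocks.* There are $N$ groups of $m$ blocks. The blocks of a group have distinct addresses in $\{0,1\}^b$. Each block has $T$ objects, joined by edges of weight $1$ from its own source. This source fires at step $Q$ with probability $1/m$.

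*Locks.* We build a *lock* for each group and each $j\in[b]$. Its *secret* $\sigma$ is the number of fired blocks in the group whose $j$-th address bit is $1$. There are at most $N^2$ locks, and each contains its own copy of the game.

In a lock, each literal occurrence $o$ owns a set of *key sources*. A key source has rate $1/2$ at its step and an edge of weight $1$ to its own *display* object. The locks occupy consecutive time intervals starting at step $1$. Each processes the variables in order.

- *Choice variable.* For every pair $(o,o')$ of a positive and a negative occurrence, we spend $2N^4$ steps. At each such step $t$ we place one new key source of $o$ and one of $o'$. An *eraser* source fires surely at step $t+1$ and has edges of weight $1$ to both displays. Thus at most one of the two key bits can be read from its display.
- *Coin variable.* We spend one step, at which we place $N^4$ key sources for each occurrence. An eraser has rate $1/2$ at the same step. It has edges of weight $1$ to all their displays and to one display of its own. The coin is true if the eraser does not fire.

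Each lock takes at most $N^6$ steps, so all of this ends before step $Q$.

Each clause $c$ of a lock also owns $N^4$ *pad sources*, with rate $1/2$ at step $Q$. Let $Z_c$ count the fired pad sources of $c$, and let $K_o$ count the fired key sources of $o$. Define
$$Y_0=\sigma+\sum_cZ_c,\qquad Y_o=Z_c+K_o\quad\text{for each occurrence $o$ in clause $c$}.\tag{1}$$
For each sum in (1) we add a *meter*. It consists of $N/\eta^2$ objects, each with an edge of weight $\eta$ from every source counted in that sum. Given the firings, the objects of a meter with value $Y$ independently receive at least one arrival with probability $1-(1-\eta)^Y$.

The instance has polynomial size, with $n\le2NT^3$. There are at most $Q/2$ key and pad sources, and at most $Q^{2k+5}=o(T)$ display and meter objects. Except with probability $(e/N)^{N^2}$, at most $N^2$ blocks fire, in which case every meter value is at most $Q$.

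**Step 3: If $z$ is true, the hitting rate is $1-o(1)$.** The crawler plays an optimal strategy in every lock. At a choice step it queries the display of the occurrence that its choice makes true. At a coin step it queries the eraser's display and learns the coin. It wins all the games with probability $1-o(1)$.

From step $Q$ on, it reads the key displays of all true coins and queries every meter object once. Consecutive values $Y\le Q$ give hit probabilities that differ by at least $\eta/2$. By Hoeffding's inequality, each meter value is recovered with error probability at most $2e^{-N/8}$.

Every clause has a true occurrence $o$, and the crawler knows $K_o$. Equation (1) then gives every $Z_c$, and hence every secret. In a group with exactly one fired block, the secrets spell its address. Such a group exists with probability at least $1-(1-1/e)^N$. The crawler checks the at most $N$ resulting addresses with one query each, and spends its remaining steps in a fired block. Its expected reward is $(1-o(1))T$.

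**Step 4: If $z$ is false, the locks hide the addresses.** We first analyze an idealized *observer*, which may be randomized. It sees each coin at that coin's step, along with the coin's key bits if the coin is true. At each choice step it selects and sees one of the two key bits. At step $Q$ it sees all meter values exactly. It then lists at most $T$ blocks. We claim that
$$\Pr[\text{some listed block has fired}]\le5/T.\tag{2}$$

Call an occurrence *sealed* if at least $N^4$ of its key bits are unseen. Occurrences of a false coin are sealed. Of any two opposite occurrences of a choice variable, at least one is sealed. Declare a choice variable true exactly when it has an unsealed positive occurrence. Then every false occurrence is sealed.

This value is determined before any later coin is flipped, so the observer induces a legal strategy in each lock. Except with probability $N^2 2^{-|z|}$, every lock therefore has a clause whose occurrences are all sealed.

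Fix a block $i$. Condition on the observer's randomness, on the states of all other blocks, and on a view before step $Q$ for which these clauses exist. All of this is independent of block $i$. Choose one such clause in each lock. Let $U_o$ count the fired key sources of $o$ that were not seen. Conditionally, all $U_o$ and $Z_c$ are independent binomials with success probability $1/2$.

Firing block $i$ raises at most $b$ secrets by one. In each affected lock, with chosen clause $c$, apply the shift
$$Z_c\mapsto Z_c+1,\qquad U_o\mapsto U_o-1\quad(o\in c).$$
By (1), an outcome with $i$ fired gives the same meter values as the shifted outcome with $i$ not fired. The shift is injective. It changes at most $4b$ binomials, each with some number $\ell\ge N^4$ of trials.

Such a binomial lies within $\ell/(10N)$ of its mean, except with probability $2e^{-N^2/50}$. In that range, a shift by one lowers its probability mass by a factor of at most
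$$\frac{\ell/2+\ell/(10N)+1}{\ell/2-\ell/(10N)}\le1+\frac1N.$$
Since $b=O(\log N)$, we have $(1+1/N)^{4b}\le2$. Removing the conditioning gives, for some $\delta=N^{-\omega(1)}$,
$$\Pr[i\text{ listed}\mid i\text{ fired}]\le2\Pr[i\text{ listed}\mid i\text{ not fired}]+\delta\le4\Pr[i\text{ listed}]+\delta.$$
Multiplying by $1/m$ and summing over the $Nm$ blocks yields $4T/m+N\delta\le5/T$, which proves (2).

**Step 5: From crawlers to observers.** A real crawler can also query a meter while its sum is incomplete. We show that this gains little. Let $z$ be false and fix a deterministic optimal crawler.

Call a query to a meter object *irregular* if it is made before step $Q$, or if it is the first query at or after step $Q$ to an object queried before step $Q$. There are at most $2Q$ irregular queries. Condition on any set of firings with all meter values at most $Q$. Each irregular query depends on edge variables that no earlier query has used, so it hits with conditional probability at most $\eta Q$. The probability of at least $k$ irregular hits is thus at most
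$$(2Q\cdot\eta Q)^k=2^kQ^{-k^2}=O(1/T).$$

For each $J\subseteq[2Q]$ with $|J|<k$, define an observer $O_J$ that simulates the crawler and answers its queries as follows.

- The $j$-th irregular query is a hit exactly when $j\in J$.
- A query to a block object is a miss, and the block is added to the list.
- Display queries are answered correctly. At a choice step, the observer selects the key bit whose display is being queried, if there is one. Every other display answer is determined by the query times and the observer's view.
- A first query to a meter object, if made at or after step $Q$, is a hit with probability $1-(1-\eta)^Y$.
- All other queries are misses.

We can couple the random meter answers with the true ones, because they have the same joint law given the firings. Suppose the crawler hits a block, and $J$ is the set of indices of its earlier irregular hits. Then the simulation by $O_J$ is exact up to the first such query, so $O_J$ lists a fired block.

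There are $O(Q^k)$ sets $J$. By (2), the crawler hits a block with probability $O(Q^k/T)$, so blocks contribute $O(Q^k)$ expected hits. Other objects contribute at most $Q$ hits before step $Q$, and at most $Q^{2k+5}$ from then on. Hence $\mathrm{OPT}\le Q^{2k+6}$.

Finally, $\mathrm{OPT}/T\le T^{-1+(2k+6)/k^2}$ and $n\le T^{3+1/k^2}$. Taking $k$ large in terms of $\varepsilon$ proves the theorem. □

**Corollary 4.2.** *Fix $\varepsilon\in(0,1/3)$. No randomized polynomial-time crawler has ratio $n^{1/3-\varepsilon}$ unless $\mathrm{PSPACE}=\mathrm{BPP}$. No such crawler with a #P oracle has this ratio unless $\mathrm{PSPACE}=\mathrm{BPP}^{\#\mathrm P}$.*

*Proof.* Apply Theorem 4.1 with $\varepsilon/2$. The crawler's expected hitting rate is $\Omega(n^{-1/3+\varepsilon})$ in one case and at most $n^{-1/3+\varepsilon/2}$ in the other. Polynomially many simulations distinguish the two. □

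A #P oracle computes every conditional probability in the dynamic program of [2], and it solves their SelectBestObject problem. The barrier therefore persists when inference is free.

## 5 A MATCHING CRAWLER

In this section, we show that the exponent in Theorem 4.1 is tight.

**Theorem 5.1.** *There is a randomized polynomial-time crawler with ratio $O(n^{1/3}\log^2n)$. Moreover, $\mathrm{OPT}$ can be approximated within this factor in deterministic polynomial time.*

We begin with a greedy schedule that ignores the graph. We show that the optimum can be much larger only by collecting many hits from individual firings. We then find such a firing by probing objects that each stand in for a short list of possible causes.

### 5.1 The Greedy Schedule

For a set $J$ of steps, let $\mu_v(J)$ be the expected number of arrivals at $v$ during $J$, and let $p_v(J)$ be the probability of at least one. Arrivals at a fixed object are independent, so
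$$p_v(J)\le\tfrac12\quad\Longrightarrow\quad\mu_v(J)\le-\ln(1-p_v(J))\le2p_v(J).\tag{3}$$

At step $t$, the *greedy schedule* queries an object that maximizes $p_v((A(v,t),t])$. Let $\beta_t$ be this maximum and let $G=\sum_t\beta_t$ be the expected reward. If $G=0$ then $\mathrm{OPT}=0$, so assume $G>0$. Let $a_v$ be the last step at which greedy queries $v$, or $0$ if there is none. An arrival $(u,v,s)$ is *late* if $s>a_v$.

**Lemma 5.2.**

*(a) Any crawler makes at most $5G$ queries in expectation that detect an arrival that is not late.*

*(b) For every $v$ and every integer $\tau\ge2G$, we have $\mu_v((a_v,T-\tau])\le2G/\tau$.*

*(c) Every fixed query sequence has expected reward at most $6G$.*

*Proof.* (a) At most $2G$ steps have $\beta_t>1/2$. We count the queries at the remaining steps. Suppose greedy queries $v$ at step $t_1$, with previous query time $t_0$. Consider the crawler's queries that detect arrivals at $v$ in $(t_0,t_1]$.

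At most one is made at or after $t_1$, and this requires an event of probability $\beta_{t_1}$. The others detect arrivals in $(t_0,t^*]$, where $t^*$ is the last step in $(t_0,t_1)$ with $\beta_{t^*}\le1/2$. The greedy rule gives $p_v((t_0,t^*])\le1/2$. By (3), the expected number of these arrivals is at most $2p_v((t_0,t^*])\le2\beta_{t_1}$. Summing over $t_1$ adds $3G$.

(b) If the interval is nonempty, the greedy rule gives $p_v((a_v,T-\tau])\le\beta_t$ for each of the last $\tau$ steps $t$. This probability is therefore at most $G/\tau$, and (3) applies.

(c) A fixed query at step $t$ detects a late arrival with probability at most $\beta_t$. Add this to (a). □

Fix a deterministic optimal crawler and an order on the pairs $(u,s)$. We evaluate each query by revealing the relevant indicators $\xi_{u,s}B_{uv}(s)$ in this order, stopping at the first $1$. The hit is *credited* to that arrival and to its firing. Let $D$ be the number of distinct firings that receive credit.

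**Lemma 5.3.** *We have $\mathbb E[D]\le6G$. Given all indicators revealed so far, a query to $v$ is credited to an already credited firing $(u,s)$ with probability at most $w_{uv}$. This probability is zero if $v$ has already been queried at or after step $s$.*

*Proof.* Group the indicators by the pair $(u,s)$. The groups are independent. They remain so given the revealed history, since that history only fixes the values of certain indicators. No indicator is inspected twice.

In a group with a revealed $1$, a new indicator is $1$ with probability $w_{uv}$. This gives the claims about credited firings. In any other group, the probability is at most $\lambda_u(s)w_{uv}$. Hence the query $v_t$ credits a new firing with conditional probability at most $p_{v_t}((A(v_t,t),t])$. Along every run, these bounds sum to the expected reward of a fixed query sequence. Lemma 5.2(c) completes the proof. □

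These lemmas already determine what is possible without the graph.

**Proposition 5.4.** *The greedy schedule needs only the marginals $p_v(\{t\})$ and has ratio $O(\sqrt n)$. Every crawler given only these marginals has ratio $\Omega(\sqrt n)$, even if it is adaptive and computationally unbounded.*

*Proof.* Steps are independent, so the marginals determine every $p_v(J)$. Put $\tau=\lceil\max(\sqrt n,2G)\rceil$. Firings in the last $\tau$ steps receive at most $\tau\Pr[D\ge1]$ credits in expectation. Thus
$$\mathrm{OPT}\le5G+2nG/\tau+\tau\min(1,6G)=O(\sqrt n\,G).$$

For the lower bound, randomly partition $n=r^2$ objects into $r$ blocks of size $r$. Each block changes at step $1$ with probability $1/r$, and $T=2r$. Checking one object per block shows that $\mathrm{OPT}\ge(1-1/e)r$. If the partition is hidden, the changed set is uniformly random given its size. Each newly queried object is then a hit with probability $1/r$, so the expected reward is at most $2$. □

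### 5.2 Probing and Testing

Let
$$g=\lceil n^{1/3}\rceil,\quad C=2000,\quad\bar G=\max(1,G),\quad\tau_0=\lceil Cg\bar G\rceil,\quad q=\frac1{200g^2}.$$
A *scale* is a number $\tau=2^j\tau_0$ with $j\ge0$, $\tau\le g^2$ and $2\tau<T$. There are $O(\log n)$ scales, possibly none. The following definitions refer to one scale $\tau$.

*Times and objects.* The crawler looks for firings in $I_\tau=(T-4\tau,T-2\tau]\cap[T]$. It does so during the *window* $(T-2\tau,T-\tau]$. Put $\Lambda_u=\sum_{s\in I_\tau}\lambda_u(s)$. Let $V_\tau$ be the set of objects that greedy does not query after step $T-4\tau$. For $v\in V_\tau$, Lemma 5.2(b) gives
$$\sum_u\Lambda_uw_{uv}\le\mu_v((a_v,T-\tau])\le\theta:=\frac{2G}\tau\le\frac2{Cg}.\tag{4}$$

*Rich objects.* An edge into $V_\tau$ is *strong* if its weight is at least $w_0=Cg\bar G/\tau$, and *weak* otherwise. Take the $4\tau$ heaviest strong edges out of $u$, or all of them if there are fewer. Let $R_u$ be their total weight, and call $u$ *rich* if $R_u>Cg$. For rich $u$, put
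$$\omega_u=\max\{w_0,\ R_u/(8\tau)\}\le1.$$
Let $H_u$ be the set of heads of those selected edges that have weight at least $\omega_u$. The omitted edges weigh at most $R_u/2$ in total, so $\sum_{v\in H_u}w_{uv}\ge R_u/2$.

*Bundles.* Consider the edges $(u,v)$ with $u$ rich and $v\in H_u$. For each head $v$, split these edges into *bundles* of $g$ edges, with at most one smaller bundle. There are at most $n+4\tau n/g\le5\tau g^2$ bundles. Let $d_v$ be $q$ times the number of bundles with head $v$, and put $e_u=\sum_vd_vw_{uv}$. Then
$$\sum_vd_v\le\tau/40.\tag{5}$$
A bundled edge $(u,v)$ is *good* if $d_v\le1$ and $e_u\le R_u/(Cg)$. Define
$$M_\tau=\sum_{(u,v)\text{ good}}\Lambda_uw_{uv}.$$
All these quantities are computable in polynomial time.

**Algorithm 1** ProbeAndTest($\tau$)

```
1: Follow the greedy schedule through step T − 2τ.
2: Sample each bundle independently with probability q.
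3: Query each distinct head of a sampled bundle once.
4: Call u a candidate if some sampled bundle whose head was a hit
   contains an edge out of u.
5: for each candidate u, in nonincreasing order of ω_u, do
6:     j ← 0; h ← 0
7:     while j < 8(h+1)/ω_u and H_u has an object
             not yet queried in the window do
8:         query such an object; j ← j + 1; if it is a hit, h ← h + 1
```

Lines 3–8 run in the window and are cut off when it ends. Unused steps are spent arbitrarily. We call lines 6–8 the *test* of $u$. A test is *abandoned* if it stops because $j\ge8(h+1)/\omega_u$.

### 5.3 Analysis

The next two lemmas show that the quantities $M_\tau$ account for the part of the optimum that greedy cannot approximate, and that Algorithm 1 collects an $\Omega(1/g)$ share of $M_\tau$.

**Lemma 5.5.** $\mathrm{OPT}\le O(gG\log^2n)+2\sum_\tau M_\tau$.

*Proof.* By Lemmas 5.2(a) and 5.3, hits credited to arrivals that are not late, together with the first credit of each firing, contribute at most $11G$. We classify the remaining hits by the time $s$ of their firing.

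Let $\tau_*$ be the least number of the form $2^j\tau_0$, $j\ge0$, that exceeds $g^2$. By Lemma 5.2(b), times $s\le T-2\tau_*$ contribute at most $nG/\tau_*\le gG$. Times $s>T-2\tau_0$ contribute at most
$$2\tau_0\Pr[D\ge1]\le2\tau_0\min(1,6G)=O(gG).$$
Every other $s$ lies in $I_\tau$ for a scale $\tau$, which we now fix. The corresponding hits occur in the last $4\tau$ steps. At most $4\tau$ objects lie outside $V_\tau$, and by Lemma 5.2(b) they contribute at most $4\tau\theta=8G$.

*Weak edges.* For $v\in V_\tau$, let
$$S_v=\sum_{s\in I_\tau}\ \sum_{u:\,w_{uv}<w_0}\xi_{u,s}w_{uv},$$
and let $S=\max_vS_v$. Since $e^x\le1+2x$ on $[0,1]$, (4) gives $\mathbb E[e^{S_v/w_0}]\le e^{2\theta/w_0}$. Jensen's inequality then yields $\mathbb E[S]\le2\theta+w_0\ln n$.

By Lemma 5.3, a query credits an already credited firing in $I_\tau$ through a weak edge with conditional probability at most $\min(Dw_0,S)$. These credits therefore contribute at most
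$$4\tau\min\{6Gw_0,\ 2\theta+w_0\ln n\}=O(gG\log n).$$
Here we use the first term when $G\le1$ and the second when $G>1$.

*Strong edges.* After $(u,s)$ is first credited, the conditional probabilities of its further credits through strong edges sum to at most $R_u$, by Lemma 5.3. Objects that are not rich thus contribute at most $Cg\,\mathbb E[D]=O(gG)$. Rich objects contribute at most
$$\sum_{u\text{ rich}}\Lambda_uR_u\le2\sum_{(u,v)\text{ bundled}}\Lambda_uw_{uv}.$$

It remains to remove the edges that are not good from the last sum. By (4) and (5), edges with $d_v>1$ account for at most $\theta\tau/40=G/20$. Edges with $e_u>R_u/(Cg)$ account for at most
$$Cg\sum_u\Lambda_ue_u=Cg\sum_vd_v\sum_u\Lambda_uw_{uv}\le CgG/20.$$
The scale therefore contributes $O(gG\log n)+2M_\tau$. Summing over the scales proves the lemma. □

**Lemma 5.6.** *ProbeAndTest($\tau$) has expected reward at least $M_\tau/(400g)$.*

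*Proof.* For a good edge $(u,v)$ and $s\in I_\tau$, let $\mathcal E_{u,v,s}$ be the event that $(u,v,s)$ is an arrival and the bundle containing $(u,v)$ is sampled. The probabilities of these events sum to $qM_\tau$.

Condition on one of them. This fixes three independent bits and leaves all other variables unchanged. We bound the conditional probabilities of five failures.

1. *Another of these events occurs.* In expectation, events with the same firing contribute at most $qR_u\le4\tau q\le1/50$. Other events in the same bundle contribute at most $\theta$, and the rest at most $qn\theta$. By (4), the probability is below $0.03$.

2. *More than $\tau/4$ other bundles are sampled.* By (5) and Markov's inequality, the probability is at most $0.1$.

3. *There are more than $110\,\omega_u\tau/C$ candidates.* Let $X$ count the sampled bundles whose head $v'$ has an arrival in $(a_{v'},T-\tau]$. There are at most $gX$ candidates. Since $(u,v)$ is good,
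$$\mathbb E[X\mid\mathcal E_{u,v,s}]\le1+d_v+\sum_{v'}d_{v'}(\theta+w_{uv'})\le3\bar G+\frac{R_u}{Cg}\le\frac{11\,\omega_u\tau}{Cg}.$$
The probability is at most $0.1$.

4. *The firing $(u,s)$ causes fewer than $g$ arrivals in $H_u$.* Its arrivals in $H_u\setminus\{v\}$ are independent, and their number has mean at least $R_u/2-1\ge999g$. By Chebyshev's inequality, the probability is below $0.01$.

5. *The test of $u$ is abandoned.* Each object $v'$ queried in this test has not been queried since step $s$, so $B_{uv'}(s)$ is independent of the past. Each query thus hits with conditional probability at least $\omega_u$. Abandonment with $h$ hits requires at most $h$ hits in the first $\lceil8(h+1)/\omega_u\rceil$ queries. The exponential Markov inequality bounds the total probability by
$$\sum_{h\ge0}e^{h}\,e^{-8(1-1/e)(h+1)}<0.01.$$

With conditional probability at least $3/4$, no failure occurs. We claim that the window then contains at least $g$ hits. Suppose it does not. Line 3 takes at most $\tau/4+1\le\tau/2$ steps. The query to $v$ is a hit, so $u$ is a candidate.

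Every candidate $u'$ tested no later than $u$ has $\omega_{u'}\ge\omega_u$. If its test yields $h$ hits, it uses at most $9(h+1)/\omega_u$ queries. Since $g\le\omega_u\tau/C$, these tests use at most
$$\frac9{\omega_u}\left(\frac{110\,\omega_u\tau}C+g\right)\le\frac{999\,\tau}C<\frac\tau2$$
steps in total. The test of $u$ therefore finishes inside the window. It is not abandoned, so every object of $H_u$ is queried during the window. Because failure 4 does not occur, this gives at least $g$ hits, a contradiction.

Excluding failure 1 makes the events $\mathcal E_{u,v,s}$ disjoint. The expected reward is thus at least $g\cdot\frac34qM_\tau\ge M_\tau/(400g)$. □

*Proof of Theorem 5.1.* Compute the largest value $L$ among $G$ and the numbers $M_\tau/(400g)$. Run the corresponding crawler, either the greedy schedule or ProbeAndTest($\tau$). By Lemma 5.6 its expected reward is at least $L$. By Lemma 5.5,
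$$L\le\mathrm{OPT}\le O(g\log^2n)\,L.\qquad\square$$

## 6 CONCLUSION

In this study, we determined the approximation exponent of finite-horizon crawling with the hit reward in the latent Bernoulli process model, for known parameters and no initial observations. Marginal update probabilities alone give ratio $\Theta(\sqrt n)$. With the graph, an efficient crawler achieves $O(n^{1/3}\log^2n)$, and any smaller exponent would imply PSPACE = BPP. The lower bound uses time-dependent rates and one fractional weight. We have not determined the exponent for constant rates or binary weights, nor whether the logarithmic factors are needed.

## REFERENCES

[1] Yossi Azar, Eric Horvitz, Eyal Lubetzky, Yuval Peres, and Dafna Shahaf. 2018. Tractable near-optimal policies for crawling. *Proceedings of the National Academy of Sciences* 115, 32, 8099–8103.

[2] Mohammadhossein Bateni, Lin Chen, Hossein Esfandiari, and Sasan Tavakkol. 2023. Graph-Structured Crawling: Model and Approach. In *Machine Learning on Graphs Workshop at WSDM'23*.

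[3] Josh Benaloh and Jerry Leichter. 1988. Generalized secret sharing and monotone functions. In *CRYPTO*.

[4] Junghoo Cho and Hector Garcia-Molina. 2003. Effective page refresh policies for web crawlers. *ACM Transactions on Database Systems* 28, 4, 390–426.

[5] Anne Condon, Joan Feigenbaum, Carsten Lund, and Peter Shor. 1997. Random debaters and the hardness of approximating stochastic functions. *SIAM Journal on Computing* 26, 2.

[6] Cynthia Dwork, Krishnaram Kenthapadi, Frank McSherry, Ilya Mironov, and Moni Naor. 2006. Our data, ourselves: Privacy via distributed noise generation. In *EUROCRYPT*.

[7] Roman Garnett, Yamuna Krishnamurthy, Xuehan Xiong, Jeff Schneider, and Richard Mann. 2012. Bayesian optimal active search and surveying. In *ICML*.

[8] Rohan Ghuge, Jai Moondra, and Mohit Singh. 2026. Stochastic function certification with correlations. arXiv:2604.02611.

[9] Daniel Golovin and Andreas Krause. 2011. Adaptive submodularity: Theory and applications in active learning and stochastic optimization. *Journal of Artificial Intelligence Research* 42.

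[10] Shali Jiang, Roman Garnett, and Benjamin Moseley. 2019. Cost effective active search. In *NeurIPS*.

[11] Shali Jiang, Gustavo Malkomes, Geoff Converse, Alyssa Shofner, Benjamin Moseley, and Roman Garnett. 2017. Efficient nonmyopic active search. In *ICML*.

[12] Christopher Lusena, Judy Goldsmith, and Martin Mundhenk. 2001. Nonapproximability results for partially observable Markov decision processes. *Journal of Artificial Intelligence Research* 14.

[13] Adi Shamir. 1992. IP = PSPACE. *Journal of the ACM* 39, 4, 869–877.

[14] Alexander Shen. 1992. IP = PSPACE: Simplified proof. *Journal of the ACM* 39, 4, 878–880.
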